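# Linear Distributed Randomness Suffices for Quantum Secure Function Evaluation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Winkler and Wullschleger proved lower bounds on the trusted distributed randomness needed for statistically secure two-party function evaluation with one-sided output. We sharpen these bounds and give matching protocols. Our main construction is a quantum protocol that evaluates any function of two $n$-bit inputs, with error $\varepsilon$ against a malicious player, from $O(n+\log(1/\varepsilon))$ bits of classical distributed randomness. This amount does not depend on the circuit size, although the communication is polynomial in $2^n/\varepsilon$. For constant error, $O(n)$ bit oblivious transfers suffice. Our lower bounds have no error term that grows with the input domains. For every Boolean function they determine the cost of composable quantum protocols, up to constant factors in the cost and the error and an additive $O(\log(1/\varepsilon))$. For classical semi-honest protocols and Boolean functions, they determine the least conditional max-entropy of the sender's share, up to a constant factor in the error and an additive $\log\log(1/\varepsilon)+O(1)$.

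## I. Introduction

In secure function evaluation, Alice holds $x\in\mathcal X$ and Bob holds $y\in\mathcal Y$. Bob should obtain $f(x,y)\in\mathcal Z$, and neither player should learn anything else. Against unbounded adversaries, communication alone does not achieve this in general, even if it is quantum [1]. The players need a resource such as oblivious transfer (OT) [2]. More generally, they may use a primitive $P_{UV}$ that hands a random value $U$ to Alice and a correlated value $V$ to Bob.

Standard protocols spend fresh randomness on every multiplication gate of a circuit for $f$. The known lower bounds, in contrast, are at most linear in the input length. We close this gap for quantum protocols. The same randomness can serve all the gates, and suitably strengthened entropic lower bounds give the right order of magnitude.

### A. Previous Results

Winkler and Wullschleger [3, Theorem 1] consider functions whose table has distinct rows. For uniform $X$, they show that a classical semi-honest protocol with error $\varepsilon$ needs

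$$H(U|V)\ge \max_y H(X|f(X,y))-(3|\mathcal Y|-1)\big(\varepsilon\log|\mathcal Z|+h(\varepsilon)\big)-\varepsilon\log|\mathcal X|. \tag{1}$$

They also show that quantum protocols can violate (1). For such protocols they bound the quantity

$$\Gamma(P_{UV}):=H_{\max}(U|V)+H_{\max}(V|U).$$

One-out-of-two OT of $k$-bit strings with error $\varepsilon\le0.002$ requires [3, Theorem 8]

$$\Gamma(P_{UV})\ge(1-3\sqrt\varepsilon)k-3h(\sqrt\varepsilon). \tag{2}$$

Hänggi and Winkler [4] extended (2) to all functions with distinct rows. Their main term is $\min_yH(X|f(X,y))$, and their error term exceeds $2|\mathcal Y|^2\sqrt\varepsilon\log|\mathcal X|$. For the inner product of $n$-bit strings, their bound is vacuous unless $\varepsilon<n^{-4}$. For classical protocols and Boolean functions, Beimel and Malkin [5] related the number of secure AND gates to one-way communication complexity.

General upper bounds are much larger. Beimel, Ishai, Kumaresan and Kushilevitz [6] evaluate any Boolean function of two $n$-bit inputs, in the semi-honest model, from $\tilde O(2^{2n/3})$ OTs or from $2^{\tilde O(\sqrt n)}$ bits of distributed randomness. Their constructions use private information retrieval, whose two-server cost for databases of size $2^n$ was recently reduced to $n^{O(\log n)}$ [7]. We know of no earlier bound polynomial in $n$ for a single evaluation of an arbitrary function, by classical or quantum protocols.

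### B. Contributions

Let $\Gamma_\varepsilon(f)$ be the least value of $\Gamma(P_{UV})$ over all primitives from which a quantum protocol implements $f$ composably, in the malicious model, with error $\varepsilon$. In Section II-C we define a quantity $S_\delta(f)$ from the table of $f$ alone. It measures how much information about an input must remain when a player replaces that input by a random substitute and tolerates error $\delta$.

**Theorem 1.** *There is a universal constant $c$ such that, for every finite function $f:\mathcal X\times\mathcal Y\to\mathcal Z$ and every $0<\varepsilon\le1/40$,*

$$S_{20\varepsilon}(f)-\log|\mathcal Z|-1\;\le\;\Gamma_\varepsilon(f)\;\le\;c\,\Big(S_{\varepsilon/9}(f)+\log\frac{|\mathcal Z|}{\varepsilon}\Big).$$

*The upper bound also holds for the total bit length of $U$ and $V$.*

In terms of the input length, we obtain the following.

**Corollary 1.** *Every function on $\{0,1\}^n\times\{0,1\}^n$ has a composable quantum implementation with error $\varepsilon$ from a primitive of $O(n+\log(1/\varepsilon))$ bits that depends only on $n$ and $\varepsilon$. For fixed $\varepsilon>0$, it has one from $O(n)$ bit OTs. If $\varepsilon\le10^{-3}$ and $n\ge4$, then all but a $2^{-n}$ fraction of Boolean functions need $\Gamma(P_{UV})\ge n/2-2$, and at least $n/4-1$ bit OTs, even for stand-alone security.*

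Our lower bound also improves the earlier quantum bounds in their own stand-alone model (Corollary 3).

- The right-hand side of (2) becomes $k+\log(1-164\varepsilon)$. At $\varepsilon=0.002$ this exceeds $k-0.58$, whereas (2) gives less than $0.87k$.
- The inner product needs $\Gamma(P_{UV})\ge0.83n-2$ at the constant error $10^{-3}$.

Section III treats classical protocols. It gives a form of (1) that has no error term depending on $|\mathcal X|$ or $|\mathcal Y|$, and a protocol that nearly meets the max-entropy version of the bound. Section IV contains the quantum protocol and Section V the quantum lower bound. Section VI combines them.

Our protocol is economical only in distributed randomness. It assumes noiseless quantum operations, and its number of rounds is polynomial in $2^n/\varepsilon$. Theorem 1 can be loose when $\log|\mathcal Z|$ is comparable to $S_\delta(f)$. We do not claim a characterization for every function in the stand-alone model.

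## II. Preliminaries

All sets and dimensions are finite, logarithms are binary, and $h$ is the binary entropy function. Two states are *$\varepsilon$-close* if their trace distance is at most $\varepsilon$. We write $\psi_{\mathsf A}$ for the marginal of a vector $\psi$ on a register $\mathsf A$.

### A. Information Theory

We use $H_{\max}(U|V):=\log\max_v|\operatorname{supp}P_{U|V=v}|$.

If $\rho$ and $\sigma$ are $\varepsilon$-close, then $\|\sqrt\rho\sqrt\sigma\|_1\ge1-\varepsilon$. Uhlmann's theorem therefore takes the following form. If two pure states have $\varepsilon$-close marginals on $\mathsf A$, then an isometry on the remaining registers brings the first within Euclidean distance $\sqrt{2\varepsilon}$ of the second, padded with an ancilla if necessary.

For an operator $0\le N\le I$, the triangle inequality gives

$$\sqrt{\langle\psi|N|\psi\rangle}\le\sqrt{\langle\phi|N|\phi\rangle}+\|\psi-\phi\|. \tag{3}$$

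### B. Protocols and Security

The players receive $(U,V)$ independently of their inputs and then communicate for a bounded number of rounds. Missing or malformed messages are replaced by defaults. By precomputation [3], [8], $m$ bit OTs can be replaced by a primitive with $\Gamma(P_{UV})=2m$.

A classical protocol has error $\varepsilon$ in the *semi-honest model* if, for all inputs, each player's view jointly with Bob's output is $\varepsilon$-close to a simulated view jointly with $f(x,y)$. Alice's simulator is given $x$. Bob's is given $y$ and $f(x,y)$.

Quantum protocols use noiseless quantum and classical channels. We always consider them in the malicious model.

**Definition 1.** A quantum protocol implements $f$ with error $\varepsilon$ in the *stand-alone* sense if the following hold.

1. If both players are honest, Bob outputs $f(x,y)$ with probability at least $1-\varepsilon$, for all $x,y$.
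2. For every adversary in place of one player there is a simulator, which makes one classical call to the ideal $f$, with the following property. For every input of the honest player, the real and the simulated joint states of the adversary's registers and the honest player's output are $\varepsilon$-close.

The implementation is *composable* if, for each player, one interactive simulator works for all adversaries. This simulator takes the place of the primitive and of the honest player, and it only exchanges messages with the adversary.

The stand-alone notion is the one used in [3], [4]. The composable notion asks for straight-line simulation, as in universal composability [9].

### C. Encodings and Substitutions

The *size* of a family of states $(\tau^x)$ is its max-information,

$$\log\min\{\operatorname{tr}\Omega:\ \tau^x\le\Omega\text{ for all }x\}.$$

For a classical channel $W$, the size is $\log\sum_t\max_xW(t|x)$. It is at most $\log L$ exactly when $W(t|x)\le L\mu(t)$ for all $t,x$ and some distribution $\mu$. Applying a measurement to a family does not increase its size.

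**Definition 2.** A *$\delta$-encoding* of $f$ is a family $(\tau^x)_{x\in\mathcal X}$ together with one measurement for each $y$, which on every $\tau^x$ returns $f(x,y)$ with probability at least $1-\delta$. Let $Q_\delta(f)$ be the infimum of the sizes of $\delta$-encodings. Let $C_\delta(f)$ be the infimum over classical ones.

A classical message can be replaced by its table of decoded values, so $C_\delta(f)$ is attained.

**Definition 3.** A *$\delta$-substitution for Alice* is a channel $x\mapsto x'$ on $\mathcal X$ such that

$$\Pr[f(x',y)\ne f(x,y)]\le\delta\quad\text{for all }x,y.$$

A *$\delta$-substitution for Bob* is a channel $y\mapsto y'$ on $\mathcal Y$, together with a randomized function $\Phi$, such that

$$\Pr[\Phi(y,y',f(x,y'))\ne f(x,y)]\le\delta\quad\text{for all }x,y.$$

Let $S^A_\delta(f)$ and $S^B_\delta(f)$ be the least sizes of such channels, and let $S_\delta(f)$ be the larger of the two.

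Clearly $Q_\delta(f)\le C_\delta(f)\le S_\delta^A(f)\le\log|\mathcal X|$.

## III. Bounds for Classical Secure Function Evaluation

The factor $|\mathcal Y|$ in (1) comes from decoding all the values $f(x,y)$ at once. As in [5], we instead ask for a message from which any one of them can be decoded.

**Theorem 2.** *Let $0<\varepsilon\le1/8$. Suppose that a classical protocol implements $f$ from $P_{UV}$ with error $\varepsilon$ in the semi-honest model. Then, for every $y$, there is a classical $4\varepsilon$-encoding $x\mapsto T$ such that, for every distribution of $X$,*

$$H(U|V)\ge I(X;T|f(X,y))-h(\varepsilon). \tag{4}$$

*Moreover,*

$$H_{\max}(U|V)\ge C_{4\varepsilon}(f)-\log|\mathcal Z|-1. \tag{5}$$

*Conversely, every $f$ has such a protocol with $H_{\max}(U|V)\le C_{\varepsilon/2}(f)+\log\ln(2/\varepsilon)+1$.*

*Proof.* Let $M$ be the transcript. On inputs $(x,y')$, the probability of $(u,v,m)$ and output $z$ factors as

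$$P_{UV}(u,v)\,\alpha(m,x,u)\,\beta(m,z,y',v).$$

Hence the conditional distribution of the output given $(u,m)$ does not depend on $x$. It defines a decoder for $f(x,y')$ with error at most $\varepsilon$. Changing Bob's input to $y$ moves the distribution of $(U,M)$ by at most $2\varepsilon$. So in the execution on $(x,y)$, each of these decoders has error at most $3\varepsilon$.

Let $P_x$ be the distribution of $U$ and $B=(V,M)$ in that execution. Bob's simulator gives distributions $\sigma_z$ such that the marginal of $P_x$ on $B$ is $\varepsilon$-close to $\sigma_{f(x,y)}$.

Define $T=(\tilde B,\tilde U)$, where $\tilde B=(\tilde V,\tilde M)$, as follows. Draw $\tilde B=b$ from $\sigma_{f(x,y)}$. With probability $\min\{1,P_x(b)/\sigma_{f(x,y)}(b)\}$, draw $\tilde U$ from $P_x(\cdot|b)$. Otherwise set $\tilde U=\bot$. The event $\mathcal E=\{\tilde U\ne\bot\}$ has probability at least $1-\varepsilon$, and the distribution of $T$ restricted to $\mathcal E$ is pointwise at most $P_x$. Thus $T$ is a $4\varepsilon$-encoding.

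Given $f(X,y)$, the variable $\tilde B$ is independent of $X$. Therefore

$$I(X;T|f(X,y))\le H(\tilde U|\tilde V)\le h(\varepsilon)+\Pr[\mathcal E]\,H(\tilde U|\tilde V,\mathcal E).$$

Since $\Pr[\mathcal E]P_{\tilde U\tilde V|\mathcal E}\le P_{UV}$, concavity of the conditional entropy bounds the last term by $H(U|V)$. This proves (4).

Every value $(b,u)$ of $T$ has probability at most $\sum_z\sigma_z(b)$. Each $b$ is compatible with at most $2^{H_{\max}(U|V)}+1$ values of $\tilde U$. Summing over $(b,u)$ proves (5).

For the converse, take an $\varepsilon/2$-encoding $W\le L\mu$ with $\log L=C_{\varepsilon/2}(f)$, and put $N=\lceil L\ln(2/\varepsilon)\rceil$. Alice sends independent samples $t_1,\dots,t_N$ from $\mu$. She privately accepts each $t_j$ with probability $W(t_j|x)/(L\mu(t_j))$. Let $i$ be the first accepted index, or $i=1$ if there is none. The latter case has probability at most $\varepsilon/2$, and otherwise $t_i$ has distribution $W(\cdot|x)$.

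Bob decodes each $t_j$ to a value $z_j$ and picks a uniform mask $r$ modulo $|\mathcal Z|$. Alice obtains $z_i+r$ through a one-out-of-$N$ OT and returns it, and Bob outputs $z_i$. The randomized form of this OT has $H_{\max}(U|V)=\log N$. Alice's view is independent of $y$. Bob's view is simulated by using $f(x,y)$ in place of $z_i$, and these two values differ with probability at most $\varepsilon$. ∎

If the rows of $f$ are distinct, Fano's inequality turns (4) into (1) with the error term $4(|\mathcal Y|-1)(\varepsilon\log|\mathcal Z|+h(\varepsilon))$. Theorem 2 itself does not incur this loss.

## IV. Quantum Reductions: Reusing Distributed Randomness

The players pass a small register back and forth. Whenever one of them holds it, the data in it is authenticated under a key unknown to that player. Each round trip applies one of five gates to the data, and two of these gates encode the inputs. A successful authentication test shows that almost nothing about the key has leaked. The same keys can therefore be used for an exponentially long sequence of gates.

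Several ingredients are known.

- Quantum authentication is due to Barnum et al. [10], and recycling of its keys was developed in [11]–[14]. Lemma 1 is a version of those results, closest to [12]. We prove it in the form we need.
- Alternating between the two players' authentication keys is an idea of Dupuis, Nielsen and Salvail [15], whose protocol keeps calling a classical secure computation as the circuit proceeds.
- Hiding group elements by random factors follows Kilian [2]. Computing a polynomial by a word in reversible register operations is in the spirit of Ben-Or and Cleve [16].

What is new is that a constant number of hidden gates, dealt once, suffices for every function.

### A. Authentication with a Reused Key

Let $\mathbb F$ be the field with $q=2^m$ elements, and let $\chi(r)=(-1)^{\operatorname{Tr}r}$. A *qudit* has a basis indexed by $\mathbb F$. Let $\mathcal G_N$ be the group, modulo signs, of the unitaries

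$$|w\rangle\mapsto\chi(\beta\cdot w)\,|Mw+\alpha\rangle,\qquad M\in GL_N(\mathbb F),\quad\alpha,\beta\in\mathbb F^N.$$

An element is described by $N^2+2N$ field elements, and

$$(M',\alpha',\beta')(M,\alpha,\beta)=(M'M,\;M'\alpha+\alpha',\;\beta+M^{T}\beta'). \tag{6}$$

Write $P_{\alpha,\beta}$ for the Pauli operator $(I,\alpha,\beta)$, and $\hat M$ for $(M,0,0)$. A uniform element of $\mathcal G_N$ is a product $P'\hat M$ of a uniform Pauli operator and an independent uniform $\hat M$. We have

$$\hat M^\dagger P_{\alpha,\beta}\hat M=P_{M^{-1}\alpha,\,M^T\beta}. \tag{7}$$

A *trap* is a register of 16 qudits prepared in the state $|\theta\rangle=|0\rangle^{\otimes8}|+\rangle^{\otimes8}$, where $|+\rangle$ is the uniform superposition. To *test* a trap is to measure whether it is in the state $|\theta\rangle$.

Consider a player who holds a qudit $\mathsf D$. We compare two procedures.

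- *Real loan with key $K\in\mathcal G_{17}$.* The player appends a trap $\mathsf T$, applies $K$, and hands $\mathsf C=\mathsf{DT}$ to the adversary. When $\mathsf C$ is returned, the player applies $K^{-1}$, tests $\mathsf T$, and discards $\mathsf T$.
- *Ideal loan.* The player keeps $\mathsf D$ and hands over the half $\mathsf C$ of a maximally entangled state on $\mathsf{CC}'$. When $\mathsf C$ is returned, the player measures whether $\mathsf{CC}'$ is still in that state, and discards $\mathsf{CC}'$.

In both procedures, $\mathsf D$ is discarded if the test fails.

**Lemma 1.** *Consider an experiment with at most $t$ successive real loans, all with the same uniform key $K$. Assume that $K$ is independent of the initial state and is used nowhere else, and that no loan follows a failed one. Replacing all the loans by ideal loans changes the final state, excluding $K$, by at most $2tq^{-4}$ in trace distance.*

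*Proof.* First consider one loan that starts from a state independent of $K$. Let $\mathsf S$ consist of all registers other than $\mathsf D$, together with a purification, and let $\xi$ be the initial vector. The adversary applies an isometry $\sum_PP\otimes O_P$, where $P$ runs over the Pauli operators on $\mathsf C$. Orthogonality of the Pauli operators gives $\sum_PO_P^\dagger O_P=I$.

The successful branch of the ideal loan is $O_I\xi$. With $J_K:=K(I\otimes|\theta\rangle)$, the successful branch of the real loan is

$$\xi_K=\sum_P(J_K^\dagger PJ_K\otimes O_P)\,\xi.$$

Write $K=P'\hat M$. Conjugation by $P'$ multiplies $P$ by a sign. As functions of $P'$, these signs are distinct characters for distinct $P$. The cross terms therefore vanish on average, and

$$\mathbb E_K\|\xi_K-O_I\xi\|^2=\sum_{P\ne I}\mathbb E_M\big\|(J_{\hat M}^\dagger PJ_{\hat M}\otimes O_P)\,\xi\big\|^2.$$

By (7), the contraction $J_{\hat M}^\dagger P_{\alpha,\beta}J_{\hat M}$ is zero unless $M^{-1}\alpha$ vanishes on the eight $|0\rangle$ positions and $M^T\beta$ vanishes on the eight $|+\rangle$ positions. For $P\ne I$, at least one of these two vectors is uniform among the nonzero vectors of $\mathbb F^{17}$. The event therefore has probability at most $(q^9-1)/(q^{17}-1)\le q^{-8}$. Hence

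$$\mathbb E_K\|\xi_K-O_I\xi\|^2\le q^{-8}.$$

Both vectors have norm at most one. So the two successful branches, *including the key*, differ by at most $2q^{-4}$ in trace norm.

Averaged over $K$, the register handed over is maximally mixed and independent of $\mathsf S$ in both loans. The final marginal on $\mathsf S$, summed over both test outcomes, is thus the same in both. The failing branch, without the key, equals this marginal minus the marginal of the successful branch. So the failing branches also differ by at most $2q^{-4}$ in trace norm. The two loans are therefore $2q^{-4}$-close, even if $K$ is output upon success.

Now replace the loans one at a time, from first to last. When the first $i$ loans are ideal, the state entering loan $i+1$ is independent of $K$. The rest of the experiment uses $K$ only if this loan succeeds. Each replacement thus costs at most $2q^{-4}$. ∎

### B. The Protocol

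Let $|\mathcal X|,|\mathcal Y|,|\mathcal Z|<q$. Fix surjections from $\mathbb F^*$ onto $\mathcal X$ and $\mathcal Y$, and an injection of $\mathcal Z$ into $\mathbb F$. We may then assume that $f:\mathbb F^*\times\mathbb F^*\to\mathbb F$. Fix a generator $\gamma$ of $\mathbb F^*$. For $a,b\in\mathbb F^*$, define five permutations of the basis of $\mathsf D$:

$$g_0:r\mapsto r,\quad g_1:r\mapsto r+1,\quad g_2:r\mapsto ar,\quad g_3:r\mapsto br,\quad g_4:r\mapsto\gamma r.$$

**Lemma 2.** *Let $\ell=3q^3-1$. For all $d,e\in\mathbb F^*$ there is a sequence $j_1,\dots,j_\ell\in\{0,\dots,4\}$, depending only on $f,d,e$, such that for all $a,b\in\mathbb F^*$ the product $g_{j_\ell}\cdots g_{j_1}$ is the shift $r\mapsto r+f(da,eb)$.*

*Proof.* By interpolation, $f(da,eb)=\sum_{0\le i,j\le q-2}c_{ij}a^ib^j$, with coefficients that depend only on $f,d,e$. Write a nonzero $c_{ij}$ as $\gamma^k$ with $0\le k\le q-2$. The word

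$$g_2^{\,i}\,g_3^{\,j}\,g_4^{\,k}\;g_1\;g_4^{\,q-1-k}\,g_3^{\,q-1-j}\,g_2^{\,q-1-i}$$

has length $3q-2$ and is the shift by $c_{ij}a^ib^j$. Concatenate these words, of which there are at most $(q-1)^2$, and pad with $g_0$. ∎

The protocol uses a qudit $\mathsf D$ and two traps $\mathsf T_A$ and $\mathsf T_B$. The primitive $P^{(q)}_{UV}$ draws the following uniformly and independently:

- $a,b\in\mathbb F^*$;
- $K_A\in\mathcal G_{17}$, acting on $\mathsf{DT}_A$, and $K_B\in\mathcal G_{17}$, acting on $\mathsf{DT}_B$;
- $R_0,\dots,R_4\in\mathcal G_{33}$, acting on $\mathsf{DT}_A\mathsf T_B$.

It sets $A_j=K_BR_j$ and $B_j=K_Ag_jR_j$, and it outputs the classical descriptions

$$U=(a,A_0,\dots,A_4),\qquad V=(b,K_B,B_0,\dots,B_4).$$

These consist of fewer than $12000$ field elements in total. Each of the tuples $(A_j)_j$ and $(B_j)_j$, taken alone, is uniform and independent of $(a,b,K_A,K_B)$. Furthermore,

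$$B_jA_j^{-1}=K_A\,g_j\,K_B^{-1}. \tag{8}$$

> **Protocol SFEfromReusedKeys**
>
> 1. Alice sends $d=x/a$ and Bob sends $e=y/b$. Both compute the sequence of Lemma 2.
> 2. Bob prepares $K_B(|0\rangle_{\mathsf D}|\theta\rangle_{\mathsf T_B})$ and sends $\mathsf{DT}_B$ to Alice.
> 3. For $i=1,\dots,\ell$:
>    - (a) Alice appends a trap $\mathsf T_A$, applies $A_{j_i}^{-1}$, and sends all three registers to Bob.
>    - (b) Bob applies $B_{j_i}$, tests $\mathsf T_B$, applies $B_0^{-1}$, and returns the registers.
>    - (c) Alice applies $A_0$, tests $\mathsf T_A$, and discards $\mathsf T_A$.
> 4. Alice sends $\mathsf{DT}_B$. Bob applies $K_B^{-1}$, tests $\mathsf T_B$, measures $\mathsf D$, and outputs the result.
>
> A player whose test fails discards the registers and announces an abort. After any abort, Bob outputs $f(1,y)$.

**Lemma 3 (Correctness).** *If both players are honest, Bob outputs $f(x,y)$ with certainty.*

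*Proof.* Suppose that round $i$ starts in the state $K_B(|r\rangle|\theta\rangle)$, and put $j=j_i$. By (8), the state at Bob's test is $K_A(g_j|r\rangle|\theta\rangle_{\mathsf T_A})\otimes|\theta\rangle_{\mathsf T_B}$. Since $A_0B_0^{-1}=K_BK_A^{-1}$, the state at Alice's test is $K_B(g_j|r\rangle|\theta\rangle_{\mathsf T_B})\otimes|\theta\rangle_{\mathsf T_A}$. Both tests pass. By Lemma 2, the final value of $\mathsf D$ is $f(da,eb)=f(x,y)$. ∎

In the next two proofs, an adversary who aborts during a loan is treated as returning a default state, and the outcome of that test is ignored.

**Lemma 4 (Security for Bob).** *One interactive simulator achieves error $6/q$ against every dishonest Alice.*

*Proof.* By (8),

$$B_j=K_Ag_jK_B^{-1}A_j,\qquad B_0^{-1}=A_0^{-1}K_BK_A^{-1}.$$

The operator $K_Ag_j$ commutes with the test of $\mathsf T_B$. So $K_A$ cancels, and step 3(b) is equivalent to the following operations, in this order:

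$$A_{j_i},\quad K_B^{-1},\quad\text{test }\mathsf T_B,\quad g_{j_i},\quad K_B,\quad A_0^{-1}.$$

After a successful test, $\mathsf T_B$ is in the state $|\theta\rangle$. Together with steps 2 and 4, Bob thus performs at most $\ell+1$ real loans with key $K_B$, and he applies the gates $g_{j_i}$ between them. We count the operations $A_{j_i}$ and $A_0^{-1}$, and the register $\mathsf T_A$, as part of the adversary. The key $K_B$ is independent of $(U,b)$ and appears nowhere else. By Lemma 1, making the loans ideal changes the final state by at most $2(\ell+1)q^{-4}=6/q$.

In the resulting experiment, $\mathsf D$ never leaves Bob. His output is $f(da,y)$ if there is no abort, and $f(1,y)$ otherwise. His messages depend on $(b,y)$ only through $e$, which is uniform and independent of $U$.

The simulator therefore samples $U$ and a uniform $e$. It performs the ideal loans and the operations $A_{j_i}$ and $A_0^{-1}$. It submits $da$ to the ideal function if there is no abort, and $1$ otherwise. This reproduces the modified experiment exactly. ∎

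**Lemma 5 (Security for Alice).** *One interactive simulator achieves error $6/q$ against every dishonest Bob.*

*Proof.* By (8),

$$A_j^{-1}=B_j^{-1}K_Ag_jK_B^{-1},\qquad A_0=K_BK_A^{-1}B_0.$$

The operator $K_B$ commutes with the test of $\mathsf T_A$, and it cancels against $K_B^{-1}$ in the next round. Alice's behavior is therefore equivalent to the following.

She applies $K_B^{-1}$ to the registers received in step 2. In round $i$ she applies $g_{j_i}$ to $\mathsf D$ and makes a real loan with key $K_A$. During this loan, $B_{j_i}^{-1}$ is applied to the outgoing registers and $B_0$ to the returning ones. After the last round she applies $K_B$ and sends $\mathsf{DT}_B$.

We count $B_{j_i}^{-1}$, $B_0$ and $\mathsf T_B$ as part of the adversary. The key $K_A$ is independent of $(V,a)$ and appears only in the loans. By Lemma 1, making the loans ideal costs at most $6/q$.

Now nothing but the gates $g_{j_i}$ acts on $\mathsf D$ between the initial $K_B^{-1}$ and the final $K_B$, and $\mathsf D$ is discarded after an abort. The gates can thus be postponed until just before the final $K_B$. By Lemma 2, their product is the shift by $f(x,eb)$. Apart from this shift, the experiment depends on $(a,x)$ only through $d$, which is uniform and independent of $V$.

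The simulator samples $V$ and a uniform $d$. When it receives $e$, it submits $eb$ to the ideal function. It then runs the modified experiment and uses the answer as the shift. This reproduces that experiment exactly. ∎

Lemmas 3–5 prove the following theorem.

**Theorem 3.** *Let $q$ be a power of two. Every $f$ with $|\mathcal X|,|\mathcal Y|,|\mathcal Z|<q$ has a composable quantum implementation with error $6/q$, in $O(q^3)$ rounds, from one instance of $P^{(q)}_{UV}$. This primitive does not depend on $f$ and has fewer than $12000\log q$ bits.*

**Corollary 2.** *For fixed $\varepsilon>0$, every such $f$ has a composable quantum implementation with error $\varepsilon$ from $O(\log q)$ bit OTs.*

*Proof.* We use four published results.

1. Multiplication in $GF(2^m)$ has a Boolean circuit with $O(m)$ AND gates, all other gates being XORs [17].
2. Consider a circuit with $N$ inputs, outputs and AND gates, and any number of XOR gates. It can be evaluated from $O(N)$ random bits and multiplication triples authenticated with $\kappa$-bit tags [18]. This online protocol is statistically universally composable with abort. Its error is $O(2^{-\kappa})$, since the first false opening is detected unless the global key is guessed.
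3. A circuit of size $s$ and depth $d$ can be evaluated in the OT-hybrid model, with the same type of security, with total communication $O(s)+\operatorname{poly}(k,d,\log s)$ for statistical security parameter $k$ [19]. This count includes the OTs, and string OT reduces to bit OT at constant rate [20].
4. Classical statistical universal composability implies its quantum counterpart [9].

In the definition of $P^{(q)}_{UV}$, replace $a$, $b$ and the invertible matrices by unrestricted uniform field elements and matrices. This changes the distribution by $O(1/q)$. By (6), $(U,V)$ is then computed from $O(1)$ uniform field elements by $O(1)$ additions and multiplications. Let each uniform element be the sum of one contribution from each player.

By (1), we obtain a circuit as in (2) with $N=O(\log q)$. The authenticated bits and triples for it are produced by a circuit of size $O(N\kappa)$ and depth $O(\log(N\kappa))$. Take $\kappa=O(\log(1/\varepsilon))$ and $k=O(\log(N/\varepsilon))$. For fixed $\varepsilon$, result (3) evaluates this last circuit with $O(N)$ bit OTs.

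By (4), the resulting sampling protocol can replace the primitive in Theorem 3. An abort during sampling is handled like any other abort. Finally, enlarge $q$ if necessary so that the $O(1/q)$ terms total at most $\varepsilon/2$. ∎

## V. Impossibility Results for Quantum Secure Function Evaluation

We use the purified execution of [3]. The primitive is replaced by the state

$$\sum_{u,v}\sqrt{P_{UV}(u,v)}\,|u\rangle|v\rangle|u,v\rangle_{\mathsf E},$$

and each operation by an isometry whose environment stays with the player. Each player keeps untouched copies of their input, their share and all classical messages. Because of these copies, omitting the measurement in the classical channel changes neither player's marginal.

Let $\psi^{x,y}$ be the final vector on Alice's registers $\mathsf A$, Bob's registers $\mathsf B$, and $\mathsf E$. A dishonest player can run the purified strategy, also on a superposition of inputs. Fix $x_0\in\mathcal X$ and $y_0\in\mathcal Y$.

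The proof has two steps. First we show that $\mathsf{BE}$ holds an encoding of Alice's input. This step builds on Lo's attack [1], and on its combination with simulators and the minimax theorem by Buhrman, Christandl and Schaffner [21]. Then we show that adding $\mathsf E$ increases the size of Bob's states by about $\Gamma(P_{UV})$ at most. An operator inequality takes the place of the continuity estimates for entropy used in [3], [4].

**Lemma 6.** *Let a protocol implement $f$ with error $\varepsilon$ in the stand-alone sense.*

*(a) The states $\psi^{x,y_0}_{\mathsf{BE}}$ form a $9\varepsilon$-encoding.*

*If the implementation is composable, then the following also hold.*

*(b) Some measurement on the states $\psi^{x,y_0}_{\mathsf{BE}}$ yields an $8\varepsilon$-substitution for Alice.*

*(c) Some measurement on the states $\psi^{x_0,y}_{\mathsf{AE}}$ yields an $8\varepsilon$-substitution for Bob.*

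*Proof.* The measurements with a given outcome set form a compact convex set. The average error is bilinear in the measurement and the input distribution. By the minimax theorem, it suffices to find, for each input distribution $\pi$, a measurement with the stated average error.

(a) Fix $y$ and a distribution $\pi$ on $\mathcal X$, and put $\psi^{\pi,y}=\sum_x\sqrt{\pi(x)}\,\psi^{x,y}$. By security against the Alice who uses this superposition, $\psi^{\pi,y}_{\mathsf A}$ and $\psi^{\pi,y_0}_{\mathsf A}$ are $2\varepsilon$-close. So an isometry on $\mathsf{BE}$ brings $\psi^{\pi,y_0}$ within distance $2\sqrt\varepsilon$ of $\psi^{\pi,y}$. Our measurement applies this isometry and reads Bob's output register.

Let $N$ project onto the event that this register differs from $f(x,y)$, where $x$ is Alice's copy of her input. Its expectation in $\psi^{\pi,y}$ is at most $\varepsilon$. By (3), the average error of the measurement is at most $(\sqrt\varepsilon+2\sqrt\varepsilon)^2=9\varepsilon$.

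(b) Run the purified Alice with input $x$ against a purification of her simulator. Let $\phi^x$ be the final vector on $\mathsf A$ and the simulator's registers, which include a copy of the submitted input $x'$. Correctness and security imply $\Pr[f(x',y)\ne f(x,y)]\le2\varepsilon$ for all $x,y$.

Let $\pi$ be a distribution on $\mathcal X\times\mathcal Y$. The same simulator works when Alice uses a superposition of inputs. Hence the vectors $\sum_x\sqrt{\pi(x)}\,\psi^{x,y_0}$ and $\sum_x\sqrt{\pi(x)}\,\phi^x$ have $\varepsilon$-close marginals on $\mathsf A$. An isometry on $\mathsf{BE}$ brings the first within distance $\sqrt{2\varepsilon}$ of the second. Our measurement applies this isometry and reads $x'$. Apply (3) with

$$N=\sum_{x,x'}\ \Pr_{y\sim\pi(\cdot|x)}[f(x',y)\ne f(x,y)]\ |x,x'\rangle\langle x,x'|.$$

The average error is at most $(\sqrt{2\varepsilon}+\sqrt{2\varepsilon})^2=8\varepsilon$.

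(c) Run the purified Bob with input $y$ against his simulator. The distribution of the submitted input $y'$ does not depend on $x$. Let $\Phi(y,y',z)$ be distributed as Bob's output, given that the simulator submits $y'$ and receives $z$. Correctness and security imply

$$\Pr[\Phi(y,y',f(x,y'))\ne f(x,y)]\le2\varepsilon\quad\text{for all }x,y.$$

Given $\pi$, let Bob use the input $\sum_y\sqrt{\pi(y)}|y\rangle$ while Alice has input $x_0$. The real execution and the purified simulation have $\varepsilon$-close marginals on $\mathsf B$. Our measurement applies the resulting isometry to $\mathsf{AE}$ and reads $y'$. Apply (3) with

$$N=\sum_{y,y'}\ \Pr_{x\sim\pi(\cdot|y),\,\Phi}[\Phi(y,y',f(x,y'))\ne f(x,y)]\ |y,y'\rangle\langle y,y'|.$$

The average error is again at most $8\varepsilon$. ∎

**Lemma 7.** *There is a completely positive map $\Lambda$ from $\mathsf B$ to $\mathsf{BE}$ with the following properties.*

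1. *For all $\Omega\ge0$, we have $\operatorname{tr}\Lambda(\Omega)\le2^{\Gamma(P_{UV})}\operatorname{tr}\Omega$.*
2. *Let $\psi=\psi^{x,y}$, and let $\psi_{\mathsf B}$ be $\varepsilon$-close to a state $\sigma$, where $\varepsilon<1$. Then there is a unit vector $\hat\psi$ such that*

$$\|\hat\psi-\psi\|\le\sqrt{2\varepsilon},\qquad\hat\psi_{\mathsf{BE}}\le(1-\varepsilon)^{-2}\Lambda(\sigma).$$

*The same holds with the players exchanged.*

*Proof.* Put $d_1=2^{H_{\max}(U|V)}$ and $d_2=2^{H_{\max}(V|U)}$. Let $\Pi_v$ project onto the value $v$ of Bob's copy of his share. Define

$$\Lambda(\Omega)=d_2\sum_{(u,v)\in\operatorname{supp}P_{UV}}\Pi_v\Omega\Pi_v\otimes|u,v\rangle\langle u,v|_{\mathsf E}.$$

Each $v$ occurs in at most $d_1$ terms, which proves the first property.

The state $\rho=\psi_{\mathsf B}$ commutes with every $\Pi_v$, because $\mathsf E$ holds a copy of $v$. Hence $\rho$ is $\varepsilon$-close to $\bar\sigma=\sum_v\Pi_v\sigma\Pi_v$. Polar decomposition in each block gives a unitary $O$ that commutes with every $\Pi_v$ and satisfies $\operatorname{tr}(\sqrt\rho\sqrt{\bar\sigma}\,O)=\|\sqrt\rho\sqrt{\bar\sigma}\|_1$.

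Let $G=\sqrt{\bar\sigma}\,O\rho^{-1/2}$, with the inverse taken on the support, and put $\varphi=G\psi$. Then $\varphi_{\mathsf B}\le\bar\sigma$ and $\langle\psi|\varphi\rangle\ge1-\varepsilon$. It follows that $1-\varepsilon\le\|\varphi\|\le1$, and that $\hat\psi=\varphi/\|\varphi\|$ is within distance $\sqrt{2\varepsilon}$ of $\psi$.

It remains to show that $\varphi_{\mathsf{BE}}\le\Lambda(\sigma)$. The operator $G$ acts on $\mathsf B$ and commutes with every $\Pi_v$. So

$$\varphi=\sum_{(u,v)\in\operatorname{supp}P_{UV}}\varphi^{uv}\otimes|u,v\rangle_{\mathsf E},$$

where the players' copies of their shares have the values $u$ and $v$ in $\varphi^{uv}$. Tracing out $\mathsf A$ removes the cross terms between different values of $u$. For each $u$ there are at most $d_2$ terms, so the Cauchy–Schwarz inequality gives

$$\varphi_{\mathsf{BE}}\le d_2\sum_{u,v}\varphi^{uv}_{\mathsf B}\otimes|u,v\rangle\langle u,v|.$$

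Finally, $\varphi^{uv}_{\mathsf B}\le\Pi_v\varphi_{\mathsf B}\Pi_v\le\Pi_v\sigma\Pi_v$. ∎

**Theorem 4.** *Let a quantum protocol implement $f$ from $P_{UV}$ with error $\varepsilon\le1/40$ in the stand-alone sense. Then*

$$\Gamma(P_{UV})\ge Q_{20\varepsilon}(f)-\log|\mathcal Z|+2\log(1-\varepsilon).$$

*If the implementation is composable, then also*

$$\Gamma(P_{UV})\ge\max\big\{S^A_{20\varepsilon}(f)-\log|\mathcal Z|,\ S^B_{20\varepsilon}(f)\big\}+2\log(1-\varepsilon).$$

*Proof.* Consider the simulator for the purified Bob with input $y_0$. It submits $y'$ with some probability $p(y')$, and on answer $z$ it outputs a state $\sigma^{y',z}$. Thus $\psi_{\mathsf B}^{x,y_0}$ is $\varepsilon$-close to

$$\sum_{y'}p(y')\,\sigma^{y',f(x,y')}\;\le\;\Omega:=\sum_{y',z}p(y')\,\sigma^{y',z},$$

and $\operatorname{tr}\Omega=|\mathcal Z|$. Lemma 7 gives unit vectors $\hat\psi^x$, within distance $\sqrt{2\varepsilon}$ of $\psi^{x,y_0}$, such that $\hat\psi^x_{\mathsf{BE}}\le(1-\varepsilon)^{-2}\Lambda(\Omega)$ for all $x$. This family has size at most

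$$\Gamma(P_{UV})+\log|\mathcal Z|-2\log(1-\varepsilon).$$

By (3), the measurements of Lemma 6(a) have error at most $(3+\sqrt2)^2\varepsilon\le20\varepsilon$ on this family. In the composable case, the measurement of Lemma 6(b) has error at most $(\sqrt8+\sqrt2)^2\varepsilon=18\varepsilon$ on it. This proves the bounds involving $Q_{20\varepsilon}$ and $S^A_{20\varepsilon}$.

All the states $\psi^{x_0,y}_{\mathsf A}$ are $\varepsilon$-close to a single simulated state, since Alice's simulator receives no answer. Take this state as $\Omega$, so that $\operatorname{tr}\Omega=1$. The same argument with the players exchanged, using Lemma 6(c), proves the bound involving $S^B_{20\varepsilon}$. ∎

**Corollary 3.** *Suppose that the values $f(x,y_1),\dots,f(x,y_s)$ determine $x$, where $s\ge1$. Every stand-alone quantum implementation of $f$ from $P_{UV}$ with error $\varepsilon\le1/40$ satisfies*

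$$\Gamma(P_{UV})\ge\log\frac{|\mathcal X|}{|\mathcal Z|}-s\big(20\varepsilon\log|\mathcal Z|+h(20\varepsilon)\big)-1. \tag{9}$$

*If $82s\varepsilon<1$, it also satisfies*

$$\Gamma(P_{UV})\ge\log\frac{|\mathcal X|}{|\mathcal Z|}+\log(1-82s\varepsilon). \tag{10}$$

*Proof.* Put $\delta=20\varepsilon$. Let $\tau^x\le\Omega$ be a $\delta$-encoding on a register $\mathsf T$, and let $X$ be uniform.

The mutual information $I(X;\mathsf T)$ is at most the average relative entropy of $\tau^x$ with respect to $\Omega/\operatorname{tr}\Omega$, and hence at most $\log\operatorname{tr}\Omega$. Subadditivity and Fano's inequality give $H(X|\mathsf T)\le s(\delta\log|\mathcal Z|+h(\delta))$. Together with Theorem 4, this proves (9).

For (10), dilate the $s$ decoders to projective measurements and apply them in turn. Gao's union bound [22] states that, for projectors $\Pi_i$ and a state $\rho$,

$$\operatorname{tr}(\Pi_s\cdots\Pi_1\rho\,\Pi_1\cdots\Pi_s)\ge1-4\sum_i\operatorname{tr}\big((I-\Pi_i)\rho\big).$$

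We thus obtain a measurement $(M_x)$ that identifies each $x$ with probability at least $1-4s\delta$. Hence

$$\operatorname{tr}\Omega\ge\sum_x\operatorname{tr}(M_x\tau^x)\ge|\mathcal X|(1-80s\varepsilon).$$

Now apply Theorem 4 and $(1-80s\varepsilon)(1-\varepsilon)^2\ge1-82s\varepsilon$. ∎

For one-out-of-two string OT, (10) with $s=2$ gives the improvement of (2) stated in the introduction. For the inner product, apply (9) to the $n$ unit vectors and use $0.02+h(0.02)<0.162$.

The main term $\log(|\mathcal X|/|\mathcal Z|)$ equals that of [4] for one-out-of-$n$ string OT, and it is within one bit of it for Boolean functions. It can be smaller when the outputs are long and far from uniform.

The composable bound can exceed the stand-alone bound of Theorem 4 by far. For equality of $n$-bit strings, fingerprinting gives $Q_\delta(f)=O(\log(1/\delta))$. Taking $y=x$ in Definition 3, however, shows that $x'=x$ with probability at least $1-\delta$. Therefore $S^A_\delta(f)\ge n+\log(1-\delta)$.

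## VI. Reduction of Arbitrary Functions to Distributed Randomness

To meet Theorem 4, the players first substitute their inputs and then run the protocol of Section IV on the substitutes. This requires substitutions with few possible outputs. The following lemma, proved in the Appendix, provides them.

**Lemma 8.** *Let $0<\delta\le1/8$. Each player has a $4\delta$-substitution whose outputs lie in a fixed set of at most $N$ elements, where*

$$\log N=O\big(S_\delta(f)+\log(|\mathcal Z|/\delta)\big)$$

*with a universal implied constant.*

*Proof of Theorem 1.* The lower bound follows from Theorem 4.

For the upper bound, put $\delta=\varepsilon/9$. Let $\mathcal X'$ and $\mathcal Y'$ be the sets given by Lemma 8. Let $q$ be the least power of two greater than $\max\{N,|\mathcal Z|,54/\varepsilon\}$. The players privately draw substitutes $x'$ and $y'$. They run the protocol of Theorem 3 for the restriction of $f$ to $\mathcal X'\times\mathcal Y'$. On result $z$, Bob outputs $\Phi(y,y',z)$. If both players are honest, the error is at most $8\delta$.

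We use the simulators of Theorem 3 unchanged. At a cost of $6/q$, the execution is replaced by an ideal call in which the honest player supplies a substitute. The input submitted by the simulator is independent of that substitute.

- If Bob's simulator submits $y'$, its answer $f(x',y')$ equals $f(x,y')$ except with probability $4\delta$.
- If Alice's simulator submits $x'$, Bob's output $\Phi(y,y',f(x',y'))$ equals $f(x',y)$ except with probability $4\delta$.

In every case the error is at most $8\delta+6/q\le\varepsilon$. The primitive has fewer than $12000\log q$ bits, which gives the stated bound. ∎

*Proof of Corollary 1.* Replacing $\mathcal Z$ by the image of $f$, we may assume that $|\mathcal Z|\le2^{2n}$. The upper bounds then follow from Theorem 3 and Corollary 2.

For the lower bound, fix $3n$ inputs of Bob. Two rows of a random Boolean function agree on all of them with probability $2^{-3n}$. So these inputs determine $x$ except with probability at most $2^{-n}$. In that case (9) gives

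$$\Gamma(P_{UV})\ge n-2-3n\cdot0.162\ge n/2-2.$$

Since $m$ bit OTs correspond to $\Gamma(P_{UV})=2m$, we get $m\ge n/4-1$. ∎

## Appendix: Technical Lemmas

We prove Lemma 8 by sampling, in the manner of Newman [23]. The union bound requires a count of the distinct rows and columns of $f$. We obtain it from the usual volume argument for matrices of low approximate rank.

**Lemma 9.** *Let $\delta\le1/8$, $L=2^{S_\delta(f)}$ and $k=\lceil64L^2|\mathcal Z|\rceil$. The table of $f$ has at most $12^k$ distinct rows and at most $12^{k|\mathcal Z|}$ distinct columns.*

*Proof.* Take $\delta$-substitutions $W_A\le L\mu$ and $W_B\le L\nu$, the second with function $\Phi$. On the supports of $\mu$ and $\nu$, define

$$p_x(x')=\frac{W_A(x'|x)}{\sqrt{\mu(x')}},\qquad r_{y,z}(y',z')=\frac{W_B(y'|y)\Pr[\Phi(y,y',z')=z]}{\sqrt{\nu(y')}},$$

$$M(x';y',z')=\sqrt{\mu(x')\nu(y')}\;\mathbf 1[f(x',y')=z'].$$

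Then $\|p_x\|^2\le L$ and $\|r_{y,z}\|^2\le L|\mathcal Z|$, and $M$ has Frobenius norm one. For independent substitutes,

$$p_x^TMr_{y,z}=\Pr[\Phi(y,y',f(x',y'))=z].$$

This is within $2\delta\le1/4$ of $J(x;y,z):=\mathbf 1[f(x,y)=z]$.

Keep only the $k$ largest singular values of $M$. This changes $M$ by at most $k^{-1/2}$ in operator norm, and so it changes each $p_x^TMr_{y,z}$ by at most $1/8$. Hence some matrix of rank at most $k$ approximates $J$ within $3/8$ in every entry.

Distinct rows of $J$ give vectors of maximum norm at most $11/8$, at mutual distance at least $1/4$, in a space of dimension at most $k$. The open balls of radius $1/8$ around them are disjoint and lie in a ball of radius $12/8$. So $J$ has at most $12^k$ distinct rows, and likewise at most $12^k$ distinct columns. A row of $f$ is determined by a row of $J$, and a column of $f$ by $|\mathcal Z|$ columns of $J$. ∎

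*Proof of Lemma 8.* Each player first replaces the input by a fixed representative with the same row or column. By Lemma 9, there are at most $n_0=12^{k(1+|\mathcal Z|)}$ pairs of representatives. The error of a substitution depends on the other player's input only through its row or column, so it suffices to treat these pairs.

Consider either player, with a $\delta$-substitution $W\le L\mu$. Write $s$ for this player's input and $o$ for the other player's input. Let $e_{s,o}(t)\in[0,1]$ be the error probability when the substitute is $t$, and put $w_s(t)=W(t|s)/\mu(t)\in[0,L]$. Under $\mu$, the mean of $w_s$ is one and the mean of $w_se_{s,o}$ is at most $\delta$.

Draw $t_1,\dots,t_N$ independently from $\mu$, where $N=\lceil8L\ln(3n_0)/\delta\rceil$. Chernoff bounds give

$$\Pr\Big[\sum_iw_s(t_i)\le N/2\Big]\le e^{-N/(8L)},\qquad\Pr\Big[\sum_iw_s(t_i)e_{s,o}(t_i)\ge2\delta N\Big]\le e^{-\delta N/(3L)}.$$

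There are at most $2n_0$ such events, and each has probability at most $1/(3n_0)$. Fix a sample that avoids all of them. On input $s$, choose $t_i$ with probability proportional to $w_s(t_i)$. The error is then at most $2\delta N/(N/2)=4\delta$.

Since $\ln n_0=O(L^2|\mathcal Z|^2)$, we have $N=O(L^3|\mathcal Z|^2/\delta)$, as required. ∎
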